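# Exact Master Equation for Discrete-Time Stackelberg Mean Field Games with an Informed Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time Stackelberg mean field games with finitely many types and actions. A leader with a private Markov type commits to a history-dependent policy, and the followers play the equilibrium she prefers. We assume that the data are continuous and that her type affects the followers' transitions only through public outcomes.

The master equation of Vasal and Berry presumes that its stage problems are solvable, and we show that its solutions need not be optimal commitments. We give an exact master equation for finite and discounted infinite horizons. It shows that an equilibrium always exists, and it generates every equilibrium up to equivalence in law.

We then determine how much state is needed. With $m$ leader types, $n\ge2$ follower types, Lipschitz data, a fixed horizon and public lotteries, an $\varepsilon$-equilibrium can be played from $O(\varepsilon^{-(m-1)-3(n-1)/2})$ public states per period. This exponent is optimal in the worst case over action sets. Finally, if the leader's type affects the followers' transitions without being revealed, equilibria may fail to exist, and she may need exponentially many memory states in the horizon.

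## I. Introduction

A health authority that announces a subsidy schedule, or a platform that announces future prices, deals with a very large population at once. It often knows something that the population does not, and people act today on what it has promised for tomorrow. A method for designing such policies has to account for both effects.

Stochastic games [2] model sequential interaction, and mean field games [3], [4] make the model tractable when the players are numerous and individually negligible. In a Stackelberg mean field game, a leader first commits to a policy. The followers then play a mean field equilibrium against it. An optimal commitment, together with this response, is a Stackelberg mean field equilibrium (SMFE).

Vasal and Berry [1] proposed a backward recursion for such games. Its state consists of the common belief $\pi_t$ about the leader's type and the population state $z_t$. Their main theorem asserts that the recursion yields an SMFE whenever its fixed-point equations have solutions. They give a converse for Markovian equilibria and leave existence open. The recursion is extended to several leaders in [5]. However, it lets the leader choose each period's rule without regard to its effect on earlier behavior. We show by example that the theorem of [1] fails for this reason.

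In this paper we add to the state a *promise* $v_t$, which lists the followers' continuation values by type, up to a constant. With $m$ leader types and $n$ follower types, and in the model of Section II, we prove the following.

1. The master equation in $(\pi_t,z_t,v_t)$ always has a solution, and this solution yields a commitment that is optimal among all history-dependent policies (Theorem 1). No monotonicity or uniqueness is assumed.
2. Every SMFE, Markovian or not, is equivalent in law to one generated by this equation (Theorem 2).
3. For Lipschitz data and a fixed horizon, $O(\varepsilon^{-\kappa})$ public states with lotteries suffice for an $\varepsilon$-SMFE, where
$$\kappa=(m-1)+(n-1)+\tfrac{n-1}{2}.$$
For $n\ge 2$, some three-period games need this many (Theorems 3 and 4). The three terms belong to the belief, the mean field and the promise.

Our method builds on several known ideas. The failure of backward induction under commitment goes back to [6]. Promised values as state variables come from [7], [8]. They are used for a continuum of households in [9], [10], and are indexed by type in [11]. The belief state comes from [12]. In continuous time, [13], [14] include the agents' value in the principal's state.

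The closest discrete-time results concern a single follower. The promise recursions of [15], [16] carry no persistent hidden type of the leader, and the dynamic program of [17] has sets of distributions over histories as its states. For a mean field of followers, [18] treats a leader who acts once. In [19], a relaxed optimum is shown to exist for a leader with static private information, in continuous time and under monotonicity. To our knowledge, the exact characterization with an evolving hidden type and the matching bounds on the state are new.

Two groups of examples mark the limits of the theory. The first is the counterexample to [1]. The second shows that our information assumption cannot simply be dropped (Theorem 5).

Sections II and III give the model and definitions. Section IV contains the main results, and Section V treats a special case. The examples are in Section VI, and Section VII concludes. The appendices contain the proofs.

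### A. Notation

Random variables are written in uppercase. For a finite set $\mathcal S$, $\mathcal P(\mathcal S)$ is its simplex. We write $\|\cdot\|$ for the $\ell_1$ norm, and $U_N$ for the uniform law on $N$ points. The letter $C$ denotes positive constants that depend only on $m$ and $n$.

## II. Model

The horizon is $T\le\infty$ and the discount factor is $\delta\in(0,1]$, with $\tau:=\sum_{t=1}^T\delta^{t-1}<\infty$.

At time $t$ the leader has a private type $X_t\in\mathcal X$ and takes an action $A_t\in\mathcal A$. Simultaneously, each of a continuum of followers has a private type $Y_t\in\mathcal Y$ and takes an action $B_t\in\mathcal B$. These sets are finite, with $|\mathcal X|=m$ and $|\mathcal Y|=n$. Initial types are independent, with laws $\pi_1$ and $z_1$.

Let $\mu_t\in\mathcal P(\mathcal Y\times\mathcal B)$ be the population law of types and actions, and let $z_t$ be its type marginal. A public outcome $O_t$ in a finite set and the new types are drawn according to
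$$(O_t,X_{t+1})\sim Q^l_t(\cdot\,|\,\mu_t,X_t,A_t),\qquad Y_{t+1}\sim Q^f_t(\cdot\,|\,\mu_t,Y_t,B_t,O_t),\tag{1}$$
with independent draws across followers. The rewards $R^l_t(\mu_t,X_t,A_t)$ and $R^f_t(\mu_t,X_t,A_t,Y_t,B_t)$ lie in $[-1,1]$ and are not observed. **All kernels and rewards are continuous in $\mu$.**

The public history is $H_t=O_{1:t-1}$. A strategy maps the public history and the player's own types and past actions to a mixed action. In a profile $\sigma=(\sigma^l,\sigma^f)$, all followers use $\sigma^f$.

The mean field $\mu_h$ at a history $h$ is defined recursively. It is the law of $(Y_t,B_t)$ under $\sigma^f$ when the outcomes in $h$ are fed into $Q^f$ as fixed inputs. Thus $z_{1:t}$ is a function of $H_t$, and observing it adds no information.

The setting of the algorithm in [1] is $O_t=A_t$. The model section of [1] also lets $Q^f$ depend on $X_t$, although its belief and mean field updates do not. We cover such dependence when the mean field identifies it. Suppose that, for each $t$ and $a$, the leader's types fall into classes such that:

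- types in one class induce the same follower kernel;
- types in different classes induce different values of $z_{t+1}$, for every $\mu_t$.

Then observing $z_{t+1}$ amounts to observing the class, and we let $O_t$ consist of $A_t$ and the class of $X_t$. Section VI-B shows what can happen otherwise.

## III. Preliminaries

### A. Stackelberg mean field equilibrium

Let $J^l(\sigma)$ be the leader's expected discounted reward. Let $J^f(\sigma;\rho)$ be that of a single follower who uses a strategy $\rho$, which leaves $(\mu_h)$ unchanged. The followers' regret is
$$\operatorname{Reg}(\sigma)=\sup_\rho J^f(\sigma;\rho)-J^f(\sigma;\sigma^f).$$

**Definition 1.** A profile is *admissible* if its regret is zero. Let $V^*$ be the supremum of $J^l$ over admissible profiles. An *SMFE* is an admissible profile with $J^l=V^*$. An *$\varepsilon$-SMFE* is a profile with $\operatorname{Reg}\le\varepsilon$ and $J^l\ge V^*-\varepsilon$.

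This resolves ties among follower equilibria in the leader's favor, a choice that [1] leaves unspecified. The definition in [1] also asks that her policy be optimal for each of her types and at every later date. Section VI-A shows that this can be impossible.

### B. Common agent approach

As in [12], a *prescription* is a pair $\gamma=(\gamma^l,\gamma^f)$ with $\gamma^l:\mathcal X\to\mathcal P(\mathcal A)$ and $\gamma^f:\mathcal Y\to\mathcal P(\mathcal B)$. Given $t$, a belief $\pi$, a population state $z$ and a prescription $\gamma$, put $\mu(y,b)=z(y)\gamma^f(b|y)$ and
$$\begin{aligned}
F_o(x')&=\sum_{x,a}\pi(x)\gamma^l(a|x)Q^l_t(o,x'|\mu,x,a),\qquad p_o=\sum_{x'}F_o(x'),\\
\phi_o(y')&=\sum_{y,b}\mu(y,b)Q^f_t(y'|\mu,y,b,o),\\
r^l&=\sum_{x,a}\pi(x)\gamma^l(a|x)R^l_t(\mu,x,a),\\
r^f(y,b)&=\sum_{x,a}\pi(x)\gamma^l(a|x)R^f_t(\mu,x,a,y,b).
\end{aligned}\tag{2}$$

Outcome $o$ has probability $p_o$, and it leads to the belief $F_o/p_o$ and the population state $\phi_o$. In [1] the population update is averaged over the leader's action. We condition on the outcome, because all followers face the same one. The two updates agree when $Q^f$ does not depend on it.

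## IV. Algorithm for SMFE computation

### A. Backward recursion

Fix $y_0\in\mathcal Y$. A *state* is a triple $\xi=(\pi,z,v)$ in the compact set
$$\Xi=\mathcal P(\mathcal X)\times\mathcal P(\mathcal Y)\times\{v\in\mathbb R^{\mathcal Y}:v(y_0)=0,\ \|v\|_\infty\le2\tau\}.$$
Its dimension is $D=m+2n-3$, whatever the horizon.

A *move* at $(t,\xi)$ consists of a prescription $\gamma$ and a successor $\xi_o=(\pi_o,z_o,v_o)\in\Xi$ for each outcome $o$. It defines
$$q(y,b)=r^f(y,b)+\delta\sum_{o,y'}p_o\,Q^f_t(y'|\mu,y,b,o)\,v_o(y').\tag{3}$$
The move is *feasible* if
$$p_o\pi_o=F_o\quad\text{and}\quad p_o(z_o-\phi_o)=0\qquad\text{for all }o,\tag{4}$$
and if there is a constant $k$ such that
$$q(y,b)\le v(y)+k\ \text{ for all }y,b,\qquad\text{with equality if }\gamma^f(b|y)>0.\tag{5}$$

The **master equation** is
$$W_t(\xi)=\max_{\text{feasible moves at }(t,\xi)}\Big\{r^l+\delta\sum_o p_oW_{t+1}(\xi_o)\Big\},\tag{6}$$
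where $\max\emptyset=-\infty$ and $0\cdot(-\infty)=0$. It is initialized as follows.

1. If $T<\infty$, let $W_{T+1}(\pi,z,v)$ equal $0$ for $v=0$ and $-\infty$ otherwise.
2. If $T=\infty$, run (6) backward from $W^N_{N+1}\equiv\tau$ and put $W_t=\lim_{N\to\infty}W^N_t$.

### B. Forward recursion

An *optimal run* is a profile built as follows. Choose $v_1$ maximizing $W_1(\pi_1,z_1,\cdot)$, and start from $\xi_\emptyset=(\pi_1,z_1,v_1)$. At a history $h$, choose a maximizing move at $\xi_h$ and play its prescription $\gamma_h$. For each $o$ with $p_o>0$, set $\xi_{ho}=\xi_o$. Play after the other outcomes is arbitrary.

**Theorem 1.** *In the model of Section II, the functions $W_t$ are well defined and satisfy (6), and*
$$V^*=\max_vW_1(\pi_1,z_1,v)>-\infty.$$
*Optimal runs exist, and each is an SMFE. In it, a follower's strategy is optimal from every type and every public history of positive probability. In particular, there is an SMFE of the form $\gamma_t=\theta_t[\pi_t,z_t,v_t]$.*

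*Proof.* Appendix B shows that the followers best respond in a run. Appendix C shows that runs exist and that no admissible profile gives the leader more. For the last statement, fix one maximizing move at each $(t,\xi)$ with $W_t(\xi)>-\infty$. ∎

Call two profiles *equivalent* if they induce the same law of $(H_t,X_t,A_t,Y_t,B_t)$ for each $t$.

**Theorem 2.** *In the model of Section II, a profile is an SMFE if and only if it is equivalent to an optimal run.*

*Proof.* See Appendix C. ∎

In particular, the leader gains nothing by remembering her own past types.

### C. Size of the state

In practice a recursion is stored as a finite table. We now determine how large that table must be.

**Definition 2.** A *table* consists of finite sets of rows $\mathcal S_t$ with $|\mathcal S_1|=1$, a prescription $\gamma_s$ for each row, and kernels $K(s'|s,o)$. At time $t$ the players use $\gamma_{S_t}$. The next row is drawn from $K(\cdot|S_t,O_t)$ by a public lottery and appended to the public history. The *width* is $\sup_t|\mathcal S_t|$. The table is *deterministic* if $K$ is.

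A table is an $\varepsilon$-SMFE if it satisfies the two inequalities of Definition 1. A deviating follower may still use the entire history.

**Theorem 3.** *Suppose that the rewards are $1$-Lipschitz and the kernels are $L$-Lipschitz in $\mu$ for the $\ell_1$ norm, and that*
$$\Gamma:=\sum_{t=1}^Tt\,\big(\delta(1+L)\big)^{t-1}<\infty.$$
*For each $\varepsilon\in(0,1]$ there is an $\varepsilon$-SMFE table of width at most $C\tau^{(n-1)/2}(\Gamma/\varepsilon)^{\kappa}$. There is a deterministic one of width at most $C\tau^{n-1}(\Gamma/\varepsilon)^{D}$.*

*Proof.* See Appendix D. ∎

The bounds do not depend on the numbers of actions or outcomes. They are polynomial in $T$ if $L=0$, and uniform in $T$ if $\delta(1+L)<1$.

**Theorem 4.** *Let $m\ge1$ and $n\ge2$. For every sufficiently small $\varepsilon$ there is a game with $T=3$, $\delta=1$, $O_t=A_t$, $L=0$ and $1$-Lipschitz rewards in which:*

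*(a) every $\varepsilon$-SMFE table has at least $C^{-1}\varepsilon^{-\kappa}$ distinct prescriptions at time 3;*

*(b) no SMFE is generated by prescriptions that depend only on $(t,\pi_t,z_t)$.*

*Proof.* See Appendix E. ∎

The action sets in Theorem 4 grow as $\varepsilon\to0$. This is unavoidable, since a fixed finite-horizon game has finitely many public histories.

## V. Special case: When the followers do not control their types

Suppose that $T<\infty$ and that $Q^f$ does not depend on the follower's own action. Then $\bar W_t(\pi,z)=\max_vW_t(\pi,z,v)$ satisfies
$$\bar W_t(\pi,z)=\max_\gamma\Big\{r^l+\delta\sum_{o:\,p_o>0}p_o\bar W_{t+1}(F_o/p_o,\phi_o)\Big\},\tag{7}$$
where each $\gamma^f(\cdot|y)$ must be supported on $\arg\max_b r^f(y,b)$.

Indeed, the sum in (3) no longer depends on $b$. So (5) reduces to this support condition and a formula for $v$, and the promises $v_o$ can be optimized freely. The bound on $v$ is automatic: by induction, moves of finite value give $\max v-\min v\le2\sum_{j=0}^{T-t}\delta^j$.

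Equation (7) is the recursion of [1], with the updates (2) and with the leader's objective averaged over her type. In this case it is solvable and correct.

## VI. Examples

### A. Investment subsidy

Let $T=2$, $\delta=1$ and $m=1$. All followers start at type $0$. At time 1 a follower chooses $b\in\{0,1\}$, pays $b/4$, and moves to type $b$. At time 2 the leader chooses $a\in\{0,1\}$. A follower of type $y$ then receives $ay/2$, and the leader receives $z_2(1)-a/2$. No other actions matter.

The recursion of [1] is solvable here. It selects $a=0$ at time 2, so nobody invests and the leader receives $0$. If she commits to $a=1$ instead, every follower strictly prefers to invest and she receives $1/2$. The output of that recursion is therefore not an optimal commitment under any tie-breaking rule, which contradicts Theorem 1 of [1]. The induction there changes the leader's future policy while keeping the followers' present response fixed. The example also shows that no policy is optimal at both dates.

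With $y_0=0$, equation (6) gives $W_2=z(1)-v(1)$ for $v(1)\in[0,1/2]$, and $-\infty$ otherwise. By (5), investment requires an expected promise of at least $1/4$. Hence $V^*=3/4$.

### B. Hidden types in the followers' transitions

Now let $Q^f$ depend on $X_t$, while only the leader's actions and $z_{1:t}$ are public. The mean field is the law of a follower's type and action given the leader's past types and actions. Definition 1 is unchanged.

Say that the leader uses $M$ *private memory states* if, at each time, she retains of her private past only a statistic with at most $M$ values. She may freely consult her current type and the whole public history. Every recursion whose prescriptions act on the current type has $M=1$, whatever its public state.

**Theorem 5.** *In this extended model there are games with at most two types and two actions per player, $\delta=1$, kernels independent of $\mu$ and $1$-Lipschitz rewards, as follows.*

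*(a) There is a game with $T=2$ that has no SMFE.*

*(b) For every even $T$ there is a game that has an SMFE, but in which every $(T/60)$-SMFE needs $M\ge e^{T/36}$. In this game, every admissible profile with $M=1$ has $J^l\le V^*-T/24$.*

*Proof.* See Appendix F. ∎

## VII. Conclusion

When the leader's type reaches the followers' transitions only through public outcomes, $n-1$ extra coordinates make the master equation exact. Continuity then suffices for existence. For Lipschitz games with a fixed horizon and public lotteries, each promise coordinate adds one half to the worst-case exponent of the table width.

For deterministic tables, we have shown only that the exponent lies between $\kappa$ and $D$. We have not treated followers who select the equilibrium that is worst for the leader.

## Appendix A

**Claim 1.** *Fix $\sigma$, and let one follower use $\rho$. The law of $(H_t,X_{1:t},A_{1:t})$ does not depend on $\rho$. Given $H_t=h$, the follower's variables $(Y_{1:t},B_{1:t})$ are independent of $(X_{1:t},A_{1:t})$. If $\rho=\sigma^f$, then $(Y_t,B_t)$ has conditional law $\mu_h$.*

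*Proof.* The probability of a joint trajectory is
$$\Big[\pi_1(x_1)\prod_{j\le t}\sigma^l_j\prod_{j<t}Q^l_j\Big]\Big[z_1(y_1)\prod_{j\le t}\rho_j\prod_{j<t}Q^f_j\Big],$$
with the kernels evaluated at the mean fields of the prefixes of $h$. The first factor involves only $h$ and the leader's variables. The second involves only $h$ and the follower's variables, and it sums to one for each $h$. For $\rho=\sigma^f$, it is the law that defines $\mu_h$. ∎

For $h$ of positive probability under $\sigma$, let $\pi_h$ and $z_h$ be the conditional laws of the types. Let $\gamma_h$ give the conditional laws of the actions given $h$ and the current type, with arbitrary values at null types. Evaluate (2) at $(\pi_h,z_h,\gamma_h)$.

By Claim 1, outcome $o$ has conditional probability $p_o$. If $p_o>0$, then $\pi_{ho}=F_o/p_o$ and $z_{ho}=\phi_o$. The leader's expected continuation reward satisfies
$$u_h=r^l+\delta\sum_op_ou_{ho},\qquad |u_h|\le\tau.\tag{8}$$

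Given all that a follower knows, his expected reward is $r^f(y,b)$, and the next pair $(o,y')$ has law $p_oQ^f_t(y'|\mu_h,y,b,o)$. He therefore faces a Markov decision process with states $(h,y)$. Let $V_h(y)$ and $q^*_h(y,b)$ be its optimal value and action value, so that $|V_h|\le\tau$. Telescoping its Bellman equation gives
$$\operatorname{Reg}(\sigma)=\sum_t\delta^{t-1}\,\mathbb E^\sigma\big[V_{H_t}(Y_t)-q^*_{H_t}(Y_t,B_t)\big].\tag{9}$$

Every term is nonnegative. So $\sigma$ is admissible exactly when, at each $h$ of positive probability, $\mu_h$ is supported on maximizers of $q^*_h$. It also follows that equivalent profiles have the same regret and the same $J^l$.

Claim 1 and (9) also hold for tables, since the factors $K$ join the first bracket.

## Appendix B. Part 1: Follower

Consider a run started at a state with $W_1>-\infty$. Lemma 1 below shows that its moves exist. By induction and (4), the first two coordinates of $\xi_h$ are the true belief and population state at each $h$ of positive probability. Also $W_t(\xi_h)>-\infty$ at these histories. In particular, $v_h=0$ at time $T+1$ if $T<\infty$.

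Let $k_h$ be the constant in (5). It equals $\max_bq(y_0,b)$, so $|k_h|\le1+2\tau$. For every follower strategy $\rho$, Appendix A and (5) give
$$\mathbb E^\rho\big[R^f_t+\delta v_{H_{t+1}}(Y_{t+1})\big]\le\mathbb E^\rho\big[v_{H_t}(Y_t)+k_{H_t}\big],$$
with equality for the prescribed strategy. Multiply by $\delta^{t-1}$ and sum. The terminal term vanishes, either because $v=0$ at time $T+1$ or because $\delta<1$. Hence
$$J^f(\sigma;\rho)\le\mathbb E\,v_1(Y_1)+\sum_t\delta^{t-1}\,\mathbb E\,k_{H_t},$$
with equality for $\rho=\sigma^f$.

By Claim 1, the right side does not depend on $\rho$. So the run is admissible. The same computation applies from any type and any history of positive probability. ∎

## Appendix C. Part 2: Leader

**Lemma 1.** *Each $W_t$ is upper semicontinuous, is at most $\tau$, and satisfies (6). The maximum is attained whenever $W_t(\xi)>-\infty$.*

*Proof.* With $k=\max_bq(y_0,b)$, condition (5) says that $q(y,b)\le v(y)+k$ and $\gamma^f(b|y)\big(v(y)+k-q(y,b)\big)=0$. Thus (4) and (5) define a compact set of state–move pairs.

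Suppose that $W_{t+1}$ is upper semicontinuous and bounded above. Then so is $p_oW_{t+1}(\xi_o)$; at $p_o=0$ this follows from the upper bound. Hence the maximum is attained. Each set $\{W_t\ge c\}$ is the projection of a compact set, so $W_t$ is upper semicontinuous. For finite $T$, induction also gives $W_t\le\sum_{j=0}^{T-t}\delta^j$.

Let $T=\infty$. Since $1+\delta\tau=\tau$, the functions $W^N_t$ decrease in $N$. Their limit is upper semicontinuous, and by monotonicity it is at least the right side of (6). Now suppose $W_t(\xi)=c>-\infty$. For each $N\ge t$, consider the feasible moves whose objective under $W^N_{t+1}$ is at least $c$. These sets are nested, compact and nonempty. A common element has objective at least $c$ under $W_{t+1}$. ∎

**Lemma 2.** *Let $\sigma$ be admissible, and put $\xi_h=(\pi_h,z_h,V_h-V_h(y_0))$. At null follower types, let $\gamma^f_h$ choose a maximizer of $q^*_h$. Then, at each $h$ of positive probability, the move $(\gamma_h,(\xi_{ho})_o)$ is feasible and $u_h\le W_t(\xi_h)$.*

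*Proof.* Choose the successors of null outcomes arbitrarily. Appendix A gives (4). The function (3) equals $q^*_h-\delta\sum_op_oV_{ho}(y_0)$. So (9) gives (5) with
$$k=V_h(y_0)-\delta\sum_op_oV_{ho}(y_0).$$

The inequality follows from (8) by backward induction. For finite $T$, start from $u_h=0$ and $V_h=0$ at time $T+1$. For $T=\infty$, start from $u_h\le\tau=W^N_{N+1}$ and then let $N\to\infty$. ∎

**Lemma 3.** *An admissible profile exists.*

*Proof.* We use the Kakutani–Fan–Glicksberg theorem [24]. It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, provided its graph is closed and its values are nonempty and convex.

Let the leader always play a fixed action $a_0$. The families $g=(g_h)$ of follower prescriptions, indexed by all public histories, form a compact convex set in the product topology. Both $\mu_h$ and $P(h,x):=\mathbb P(H_t=h,X_t=x)$ are continuous in $g$. Define
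$$\bar q_h(y,b)=\sum_xP(h,x)R^f_t(\mu_h,x,a_0,y,b)+\delta\sum_{o,y'}Q^f_t(y'|\mu_h,y,b,o)\max_{b'}\bar q_{ho}(y',b'),$$
with $\bar q=0$ after time $T$. For $T=\infty$, take the limit of the finite truncations, which is uniform in $g$.

Then $\bar q_h$ is continuous in $g$, and it equals $\mathbb P(h)q^*_h$ when $\mathbb P(h)>0$. Map $g$ to the set of families $g'$ such that every $g'_h(\cdot|y)$ is supported on $\arg\max\bar q_h(y,\cdot)$. This correspondence satisfies the hypotheses above. By (9), a fixed point is admissible. ∎

**Proof of Theorem 1.** By Lemmas 1–3, $\max_vW_1(\pi_1,z_1,v)$ is attained and is at least $V^*\ge-\tau$. So optimal runs exist, and they are admissible by Appendix B. Iterating (6) along a run gives
$$W_1(\xi_\emptyset)=\mathbb E\sum_{t\le N}\delta^{t-1}R^l_t+\delta^N\,\mathbb E\,W_{N+1}(\xi_{H_{N+1}}).$$
Take $N=T$, or let $N\to\infty$ and use $W_{N+1}\le\tau$. This yields $J^l\ge W_1(\xi_\emptyset)\ge V^*$. Since the run is admissible, both inequalities are equalities. ∎

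**Proof of Theorem 2.** A profile equivalent to an optimal run is an SMFE, by Theorem 1 and Appendix A.

Conversely, let $\sigma$ be an SMFE, and take the states and moves of Lemma 2. Then $V^*=u_\emptyset\le W_1(\xi_\emptyset)\le V^*$, so the initial promise is optimal. Suppose that $u_h=W_t(\xi_h)$. Then
$$W_t(\xi_h)=r^l+\delta\sum_op_ou_{ho}\le r^l+\delta\sum_op_oW_{t+1}(\xi_{ho})\le W_t(\xi_h).$$
So the move at $h$ is a maximizer, and $u_{ho}=W_{t+1}(\xi_{ho})$ whenever $p_o>0$.

By induction, these moves form an optimal run. The run and $\sigma$ both give $(h,x,a,y,b)$ the probability $\mathbb P(h)\pi_h(x)\gamma^l_h(a|x)\mu_h(y,b)$. ∎

## Appendix D

Merging histories with similar continuation values is an idea of [20], and value sets are approximated by polytopes in [16]. The factor one half comes from the following classical estimate [21], [22], whose proof we recall.

**Lemma 4.** *Let $P$ be a finite subset of the Euclidean ball of radius $R$ centered at the origin of $\mathbb R^n$, and let $0<\eta\le R$. There is $P'\subseteq P$ with $|P'|\le C(R/\eta)^{(n-1)/2}$ such that every point of $P$ is within Euclidean distance $\eta$ of $\operatorname{conv}P'$.*

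*Proof.* Take a $2\sqrt{R\eta}$-net of the sphere of radius $2R$ with at most $C(R/\eta)^{(n-1)/2}$ points. Project it onto $\operatorname{conv}P$.

For a unit vector $e$, let $w$ maximize $\langle e,\cdot\rangle$ on $P$. Choose $\lambda\ge R$ such that $\hat w=w+\lambda e$ lies on the sphere. Let $\hat w'$ be a nearest net point, and let $w'$ be its projection. Since $\langle\hat w'-w',w-w'\rangle\le0$,
$$\lambda\langle e,w-w'\rangle\le\langle\hat w-\hat w',w-w'\rangle-\|w-w'\|_2^2\le\tfrac14\|\hat w-\hat w'\|_2^2\le R\eta.$$

So the support functions of $P$ and of the projected net differ by at most $\eta$. By Carathéodory's theorem, each projected point is a convex combination of at most $n+1$ points of $P$. Let $P'$ consist of these points. ∎

**Proof of Theorem 3.** Put $\eta=\varepsilon/(8\Gamma)$ and fix an optimal run.

*Step 1: the table.* At each time, divide the histories of positive probability into at most $C\eta^{-(m+n-2)}$ groups, within which $\pi_h$ and $z_h$ each vary by at most $\eta$. In each group, apply Lemma 4 with $R=2\tau\sqrt n$ to the points $(v_h,u_h)\in\mathbb R^n$, omitting the coordinate $y_0$.

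The retained histories are the rows, and each keeps its prescription from the run. The width is as claimed. For finite $T$, include rows at time $T+1$, where $v=0$ and $u=0$.

If $p_o>0$ at row $s$, let $K(\cdot|s,o)$ be a law on the retained histories in the group of $so$, chosen so that the mean of $(v,u)$ is within $\eta$ of $(v_{so},u_{so})$. If $p_o=0$, choose it arbitrarily.

*Step 2: a nominal process.* Consider the process in which all quantities in (2) are evaluated at $(\pi_s,z_s,\gamma_s)$, where $s$ is the current row. Outcomes have law $p$, a follower moves by $Q^f_t(\cdot|\mu_s,\cdot)$, rows move by $K$, and the rewards are $r^l$ and $r^f$.

In this process, the conditional mean of $r^f+\delta v_{S_{t+1}}(Y_{t+1})$ is within $\eta$ of (3). The telescoping in Appendix B therefore bounds the nominal regret by $2\tau\eta$. In the same way, (8) shows that the leader's nominal reward is at least $V^*-\tau\eta$.

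*Step 3: the true process.* The map $\mu\mapsto\phi_o$ is $(1+L)$-Lipschitz. So at a public history of positive nominal probability that ends in row $s$, the true mean field differs from $\mu_s$ by at most $e_t$, where
$$e_1=0,\qquad e_{t+1}=(1+L)e_t+\eta.$$

Fix a follower strategy $\rho$, and let $I_t$ be all the information of that follower. Let $\nu_t$ be the true law of $(I_t,X_t)$. Put $\nu^\circ_t(i,x)=\mathbb P^\circ(I_t=i)\pi_s(x)$, where $\mathbb P^\circ$ is the nominal law and $s$ is the last row in $i$. Let $d_t=\|\nu_t-\nu^\circ_t\|$, so that $d_1=0$.

Apply the true one-step kernel to $\nu^\circ_t$. The result is within $d_t$ of $\nu_{t+1}$. Replacing the true mean field by $\mu_s$ in $Q^l$ and $Q^f$ changes it by at most $2Le_t$. The measure so obtained is $\mathbb P^\circ(I_{t+1}=i')\pi_{so}(x')$. It is within $\eta$ of $\nu^\circ_{t+1}$, because the new row lies in the group of $so$. Hence
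$$d_{t+1}\le d_t+2Le_t+\eta.$$

We have $e_t\le t(1+L)^{t-1}\eta$ and $Le_t=((1+L)^{t-1}-1)\eta$. Therefore $d_t+e_t\le3t(1+L)^{t-1}\eta$. The true and nominal expected rewards at time $t$ differ by at most $d_t+e_t$. So total rewards differ by at most $3\Gamma\eta$, for the leader and for every $\rho$. Since $\tau\le\Gamma$,
$$\operatorname{Reg}\le8\Gamma\eta=\varepsilon,\qquad J^l\ge V^*-4\Gamma\eta\ge V^*-\varepsilon.$$

*Step 4: deterministic tables.* Refine the groups so that $v_h$ also varies by at most $\eta$ in each coordinate. In each group, retain one history with the largest $u_h$, and let $K$ move to it. There are at most $C\tau^{n-1}\eta^{-D}$ groups, and the estimates of Steps 2 and 3 still hold. ∎

## Appendix E

For a law $\alpha$ on $N$ points and an $N\times N$ stochastic matrix $G$, put
$$d(\alpha,G)=\sum_i\alpha_i(1-G_{ii})+\|\alpha G-U_N\|-\tfrac12\|\alpha-U_N\|.$$

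**Lemma 5.** *We have $d(\alpha,G)\ge\frac12\|\alpha G-U_N\|$, and for each $\alpha$ some $G$ has $d(\alpha,G)=0$. If $\|\alpha-U_N\|\le\frac1{8N}$ and $d(\alpha,G),d(\alpha',G)\le\theta\le\frac1{16N}$, then $\|\alpha-\alpha'\|\le8\theta$.*

*Proof.* The coupling inequality gives
$$\sum_i\alpha_i(1-G_{ii})\ge\tfrac12\|\alpha-\alpha G\|\ge\tfrac12\|\alpha-U_N\|-\tfrac12\|\alpha G-U_N\|.$$
This proves the first bound. A maximal coupling of $\alpha$ and $U_N$ gives $d=0$.

Under the remaining hypotheses, $\sum_i\alpha_i(1-G_{ii})\le\frac1{8N}$ and $\alpha_i\ge\frac1{2N}$. So $1-G_{ii}\le\frac14$ for all $i$, and hence $\|wG-w\|\le\frac12\|w\|$ for every row vector $w$. Thus
$$\|\alpha-\alpha'\|\le2\|\alpha G-\alpha'G\|\le8\theta.\qquad∎$$

**Proof of Theorem 4.** Let
$$\mathcal D_N=\Big\{c\in(\varepsilon\mathbb Z)^N:\ \sum_ic_i=0,\ \|c\|\le\tfrac1{8N}\Big\}.$$
For small $\varepsilon$, this set has of order $\varepsilon^{-(N-1)}$ elements.

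*Step 1: the game.* A *bet* on a choice of the leader is a $\{-1,1\}$-valued function $f$ of that choice. It pays the realized value of $f$ minus the uniform average of $f$. The best bet earns, in expectation, the $\ell_1$ distance between the law of the choice and the uniform law. In each period, the leader is charged the population average of what the bets pay.

Her types $X_1=X_2=x_0$ are fixed. The rest of the game is as follows.

- **Time 1.** The leader chooses $c\in\mathcal D_n$ and receives $\|c\|_2^2$. Followers bet on $c$. Their next types are drawn from $U_n+c$.
- **Time 2.** The leader chooses $(\alpha,\zeta)\in(U_m+\mathcal D_m)\times(U_n+\mathcal D_n)$, and $X_3\sim\alpha$. Followers bet on $(\alpha,\zeta)$ and choose a destination $j\in\mathcal Y\cup\{*\}$. Destination $j\in\mathcal Y$ costs $z_2(j)-1/n=c(j)$, and $*$ is free. With probability $1/2$, $Y_3\sim\zeta$. Otherwise $Y_3=j$, or $Y_3$ is uniform if $j=*$. The leader receives $\frac12\|\alpha-U_m\|-\beta$, where $\beta$ is the fraction of followers not choosing $*$.
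- **Time 3.** The leader chooses a label $i\in\mathcal X$ and a vector $w\in\mathcal D_n$. Followers bet on $i$, choose a label in $\mathcal Y$, and receive $2w(Y_3)$. Let $G^l$ and $G^f$ be the laws of the two labels given the player's type and the public history. The leader receives $-\mathbb 1\{i\ne X_3\}-\|w\|_2^2-d(z_3,G^f)$.

Formally, the action sets are products, and components not mentioned in a period have no effect. The kernels do not depend on $\mu$.

The quantity $d(z_3,G^f)$ is a Lipschitz function of $\mu_3$. All rewards are bounded and Lipschitz with an absolute constant. Dividing them by this constant only rescales $\varepsilon$, so we work with the unscaled game.

*Step 2: an inequality for every profile or table.* For $t=1,2$, let $\lambda_t$ be the $\ell_1$ distance from uniform of the law of the leader's choice given $H_t$. Put
$$\Delta=\mathbb E[w|H_2]-c,\qquad\Delta^*=\max_j\Delta(j).$$
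The coordinates of $\Delta$ sum to zero. Hence $0\le\Delta^*\le\frac12$ and $\|\Delta\|_\infty\le n\Delta^*$.

By Claim 1, choosing destination $j$ instead of $*$ gains $\Delta(j)$. Bets and destinations contribute separately to (9), and labels contribute nothing. The belief at time 3 is $\alpha$. So the expected total payout on bets is at least
$$\mathbb E\big[\lambda_1+\lambda_2+\|\alpha G^l-U_m\|+(1-\beta)\Delta^*\big]-\operatorname{Reg}.$$

We also have $\beta+(1-\beta)\Delta^*\ge\beta/2+\Delta^*$, and
$$\mathbb E\big[\|w\|_2^2-\|c\|_2^2\big]=\mathbb E\|w-c\|_2^2+2\,\mathbb E\langle c,\Delta\rangle\ge\mathbb E\|w-c\|_2^2-\tfrac14\mathbb E\Delta^*.$$
Adding up the leader's rewards now gives
$$\mathbb E\Big[\lambda_1+\lambda_2+\tfrac\beta2+d(\alpha,G^l)+d(z_3,G^f)+\|w-c\|_2^2\Big]\le\operatorname{Reg}-J^l.\tag{10}$$
All terms on the left are nonnegative, so $V^*\le0$.

To attain $0$, let the leader randomize uniformly at times 1 and 2 and choose $w=c$. Let the followers choose $*$ and constant bets. Let all labels follow the maximal couplings of Lemma 5. Then every bet has mean zero, $\Delta=0$ and $J^l=0$. So this profile is admissible and $V^*=0$.

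*Step 3: part (b).* In an SMFE, every term in (10) vanishes. Thus $(c,\alpha,\zeta)$ is uniform, $z_3=(\zeta+U_n)/2$, and $w=c$. It follows that $(\pi_3,z_3,X_3)$ is independent of $c$. If the prescription depended only on $(\pi_3,z_3)$, then $w$ would be independent of $c$. This is impossible, because $w=c$ and $|\mathcal D_n|>1$.

*Step 4: part (a).* For an $\varepsilon$-SMFE table, the right side of (10) is at most $2\varepsilon$. In particular, the law of $(c,\alpha,\zeta)$ is within $\mathbb E[\lambda_1+\lambda_2]\le2\varepsilon$ of uniform.

A prescription $\gamma$ at time 3 determines $G^l$, $G^f$ and the mean $w_\gamma$ of $w$ under $\gamma^l(\cdot|x_0)$. Since $\alpha(x_0)\ge\frac1{2m}$, Jensen's inequality gives
$$\mathbb E\big[\|w-c\|_2^2\,\big|\,H_3\big]\ge\tfrac1{2m}\|w_\gamma-c\|_2^2.$$
Call a public history at time 3 *good* if
$$\tfrac\beta2+d(\alpha,G^l)+d(z_3,G^f)+\tfrac1{2m}\|w_\gamma-c\|_2^2\le4\varepsilon.$$

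By Markov's inequality, good histories have probability at least $1/2$. So at least a fraction $\frac12-2\varepsilon$ of all triples $(c,\alpha,\zeta)$ occur in good histories. This is at least $C^{-1}\varepsilon^{-(m-1)-2(n-1)}$ triples.

At a good history, $\|z_3-(\zeta+U_n)/2\|\le\beta\le8\varepsilon$. For small $\varepsilon$, this gives $\|z_3-U_n\|\le\frac1{8n}$. So Lemma 5 applies to both $\alpha$ and $z_3$, with $\theta=4\varepsilon$. Two good histories with the same prescription therefore satisfy
$$\|\alpha-\alpha'\|\le32\varepsilon,\qquad\|\zeta-\zeta'\|\le96\varepsilon,\qquad\|c-c'\|_2\le2\sqrt{8m\varepsilon}.$$

The grids have spacing $\varepsilon$, so one prescription serves at most $C\varepsilon^{-(n-1)/2}$ of these triples. Dividing the two counts gives at least $C^{-1}\varepsilon^{-\kappa}$ prescriptions. ∎

## Appendix F

**Proof of Theorem 5(a).** The leader has one action, and $X_1=X_2$ is a uniform bit. Followers start at type $0$ and receive no rewards, so every profile is admissible. At time 1 a follower chooses a bit $B_1$ and moves to $Y_2=B_1X_1$. The leader pays the fraction $f$ of followers who choose $B_1=1$. At time 2 she receives the fraction who choose $B_2=X_2$.

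If $f>0$, then $z_2(1)=fX_1$ reveals her type, and her best reward is $1-f$. If $f=0$, the population learns nothing and her reward is $1/2$. So $V^*=1$ is not attained. ∎

**Proof of Theorem 5(b).** The argument treats secret correlation as a stock that is used up, as in [23]. Let $T=2N$, and let $z_1$ be uniform on $\{0,1\}$.

For $t\le N$ there are no rewards, and the types $X_t$ are independent uniform bits. A follower moves to
$$Y_{t+1}=Y_t\oplus X_t\oplus E_t,$$
where his private noises $E_t$ are independent Bernoulli$(1/3)$ variables. For $t>N$, $X_t=0$ and follower types stay fixed. In these periods a follower receives $\mathbb 1\{B_t=A_t\}$, and the leader receives $-|\mu_t(B=A_t)-2/3|$. The state $z_t$ is always uniform, so it reveals nothing.

Let the leader play a constant until time $N$, and then play $A_{N+j}=X_j$. A follower's best guess at time $N+j$ is $Y_j\oplus Y_{j+1}$. Exactly two thirds of these guesses are right. This profile is therefore an SMFE, and $V^*=0$.

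Now take any profile with $M$ private memory states. Put $\Omega=X_{1:N}$, and for $t>N$ let
$$P_t=\mathbb P(A_t=1|H_t),\qquad\tilde P_t=\mathbb P(A_t=1|H_t,\Omega).$$
All sums below are over $t>N$. Given $H_{N+1}$ and the leader's memory at that time, her later actions are independent of $\Omega$. So the mutual informations satisfy
$$\sum_tI(A_t;\Omega\,|\,H_t)=I(A_{N+1:T};\Omega\,|\,H_{N+1})\le\ln M.$$
By the Pinsker and Cauchy–Schwarz inequalities,
$$\sum_t\mathbb E|\tilde P_t-P_t|\le\sqrt{(N\ln M)/2}.$$

The fraction $f_t$ of followers who choose $1$ is a function of $(H_t,\Omega)$. So the leader's loss $\ell=-J^l$ satisfies
$$\ell=\sum_t\mathbb E\Big[\tilde P_t\big|f_t-\tfrac23\big|+(1-\tilde P_t)\big|f_t-\tfrac13\big|\Big]\ge\tfrac13\sum_t\mathbb E\min(\tilde P_t,1-\tilde P_t).$$

A conforming follower earns the expected fraction of correct guesses in each period, which totals at most $2N/3+\ell$. By guessing the action that is more likely given $H_t$, he would earn
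$$N-\sum_t\mathbb E\min(P_t,1-P_t)\ge N-3\ell-\sqrt{(N\ln M)/2}.$$
Therefore
$$\operatorname{Reg}+4\ell+\sqrt{(N\ln M)/2}\ \ge\ N/3.$$

If $\operatorname{Reg}$ and $\ell$ are at most $T/60=N/30$, then $\ln M\ge N/18=T/36$. If $M=1$ and $\operatorname{Reg}=0$, then $\ell\ge N/12=T/24$. ∎
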